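\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathcal{C}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Stability in Learning High Dimensional Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control law learnt from demonstration should reproduce the demonstration, reach the target from every state, and have a moderate gain (Lipschitz constant). This article bounds how much gain global stability costs, over all time-invariant first-order laws that reproduce the demonstration exactly. Consider a demonstration of duration $T$ in $\R^n$ that does not intersect itself. Suppose that its velocity, extended by zero at the target, is an $L$-Lipschitz function of position, and put $c=1+LT$. Without stability, gain $L$ suffices. For $n\ge4$ we construct a globally exponentially stable law of gain at most $Cc^{4/(n-3)}L$, where $C$ is an absolute constant. This holds however closely the demonstration returns to itself. Conversely, some demonstrations force every globally stable law to have gain at least $C^{-1}c^{1/n}L$. For $n\ge4$, the worst-case cost is therefore a constant factor exactly when $n=\Omega(\log c)$. In dimensions two and three there is no bound in terms of $c$: nearly closed demonstrations force a spurious equilibrium or a periodic orbit. The upper bound extends to several demonstrations and to sampled data.
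\end{abstract}

\section{Introduction}
\noindent In learning from demonstration (LfD), a motion shown by an expert is often encoded as a dynamical system (DS) $\dot x=f(x)$. Fitting $f$ to the recorded velocities is a regression problem. The difficulty lies away from the data, where a fitted field may contain spurious attractors or cycles. Methods that exclude these tend either to distort the motion or to produce stiff vector fields. Stiffness matters because the Lipschitz constant of $f$ is the gain from position error to commanded velocity.

Gupta, Nayak and Billard \cite{gupta} set the goal of learning a stable DS from one highly nonlinear demonstration in arbitrary dimension. They map a quasi-linear latent curve onto the demonstration by a diffeomorphism. In their experiments, more complex demonstrations need many more layers, and a baseline converges to a wrong attractor on one example. This raises a question about the task itself. Does global stability force a stiffer law than regression does, and is high dimension an obstacle or a help?

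We call the ratio between the least gain with stability and the least gain without it the \emph{price of stability}. We show that dimension helps. Among demonstrations of complexity at most $c$, defined in Section~\ref{sec:setup}, the worst-case price is infinite in dimensions two and three once $c$ exceeds an absolute constant. For $n\ge4$ it is $c^{\Theta(1/n)}$ up to absolute factors. The stabilising law uses neither a learnt Lyapunov function nor a diffeomorphism. It adds to an exact regression model a drift in one random direction, proportional to the distance from the data, and a narrow return channel to the target.

Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:setup} states the problem and the main theorem. Section~\ref{sec:direction} selects the direction of the drift. Section~\ref{sec:law} defines the control law and proves its stability. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

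\section{Background \& Related Work}\label{sec:background}
\noindent One family of methods obtains stability from a Lyapunov function. SEDS \cite{seds} fixes a quadratic one, and so cannot reproduce motions that move away from the target. This conflict between accuracy and stability is discussed in \cite{neumann}. The methods closest in form to ours are \cite{clf} and \cite{kolter}. They correct an unconstrained model so that a learnt Lyapunov function decreases. The gain of the corrected field then depends on that function. Stability constraints have recently been carried over to flow matching models \cite{perez}.

A second family deforms a stable latent DS by a diffeomorphism \cite{neumann,perrin,rana}. In \cite{fichera,gupta} the latent coordinates come from a graph Laplacian. The supporting theory is qualitative. Coupling networks approximate diffeomorphisms \cite{teshima}, and every complete, globally asymptotically stable DS on $\R^n$ is topologically conjugate to $\dot x=-x$ \cite{kvalheim}. To our knowledge, neither family comes with a bound on the gain in terms of the gain and duration of the data alone. We also know of no lower bound that applies to all methods.

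Without stability the problem is solved by Kirszbraun's theorem \cite{kirszbraun}: an $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$. Minty's theory of monotone extension \cite{minty} also preserves contraction, but it applies only to data that already contract Euclidean distances.

Our proofs borrow several classical ideas. Choosing a direction that avoids all chords goes back to Whitney \cite{whitney}, and the union bound follows the analysis of random projections \cite{jl,matousek}. Lemma~\ref{lem:radial} is a version for arcs of a known inequality \cite{eww}. A drift that vanishes only on a prescribed set appears in Wilson's plugs \cite{wilson}. The three-dimensional lower bound rests on a quantitative form of the period-two case of Brouwer's lemma on plane homeomorphisms \cite{brouwer}.

This article contributes:
\begin{enumerate}
\item An explicit globally exponentially stable law for $n\ge4$ that reproduces the data exactly. Its gain bound does not depend on how close the data come to intersecting themselves.
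\item A lower bound for all stable laws, showing that the order $1/n$ of the exponent cannot be improved.
\item A proof that no such upper bound exists in dimensions two and three.
\end{enumerate}

\section{Problem Setup}\label{sec:setup}
\noindent Fix a target $y^\star\in\R^n$, which is the origin except in the lower bounds. A \emph{data set} consists of $K\ge1$ demonstrations $y_j:[0,T_j]\to\R^n\setminus\{y^\star\}$ with two properties.
\begin{enumerate}
\item The curves are $C^1$, injective and pairwise disjoint, and $\dot y_j\ne0$. We allow $T_j=0$, in which case $y_j$ is a single position--velocity pair.
\item Let $\Gamma$ be the union of the curves and the target. The velocity map
\[
v:\Gamma\to\R^n,\qquad v(y_j(t))=\dot y_j(t),\qquad v(y^\star)=0,
\]
has a finite Lipschitz constant $L$.
\end{enumerate}
The \emph{complexity} of the data set is
\begin{equation}
c=K^2+L\sum_{j=1}^K T_j .
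\end{equation}
It does not depend on the units of length and time. For one demonstration, $c=1+LT$.

A Lipschitz field $f:\R^n\to\R^n$ \emph{reproduces} the data if $f=v$ on $\Gamma$. Its \emph{gain} is $\Lip f$. By Kirszbraun's theorem, the least gain of a reproducing field is $L$. The \emph{price of stability} of the data set is
\begin{equation}
P=\frac1L\inf\{\Lip f:\ f\text{ reproduces the data and }y^\star\text{ is globally asymptotically stable}\}.
\end{equation}
Thus $P\ge1$. Let $P_n(c)$ be the supremum of $P$ over data sets in $\R^n$ of complexity at most $c$. Throughout, $C$ denotes an absolute constant, independent of $n$, that may change between occurrences.

\begin{theorem}\label{thm:main}
For all $n\ge4$ and $c\ge1$,
\begin{equation}\label{eq:main}
C^{-1}c^{1/n}\le P_n(c)\le C\,c^{4/(n-3)} .
\end{equation}
The upper bound is achieved by a law whose solutions satisfy
\[
|x(t)-y^\star|\le Ae^{-Lt}|x(0)-y^\star|\qquad(t\ge0),
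\]
where $A$ depends on the data and the law. For $n=2,3$ and $c\ge C$, we have $P_n(c)=\infty$.
\end{theorem}

Since $4/(n-3)\le16/n$, the price stays bounded along a sequence of pairs $(n,c)$ with $n\ge4$ if and only if $(\log c)/n$ stays bounded. The examples behind the lower bounds each consist of one smooth demonstration.

\section{Generating a Free Direction from the Demonstrations}\label{sec:direction}
\noindent In this section and the next, $n\ge4$ and time is scaled so that $L=1$. Fix any $1$-Lipschitz field $F$ that reproduces the data. Continue each $y_j$ beyond $T_j$ as a solution of $\dot y=F(y)$, and put
\[
\Gamma^+=\{0\}\cup\bigcup_{j=1}^K y_j([0,T_j+K]).
\]
These curves have total duration $c$. They may overlap or close up. By uniqueness of solutions, $y_j$ and $\dot y_j$ never vanish. Also $|\ddot y_j|\le|\dot y_j|$ almost everywhere, so their unit tangents are $1$-Lipschitz in time.

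We need a direction that is far from every chord of $\Gamma^+$. The first step is to bound the set of directions in which a curve is seen from one point.

\begin{lemma}\label{lem:radial}
If $y_j$ avoids a point $p$ during an interval of length $S$, then the curve $u=(y_j-p)/|y_j-p|$ has length at most $S+\pi$ on that interval.
\end{lemma}
\begin{proof}
Let $\theta\in[0,\pi]$ be the angle between $u$ and the unit tangent. It is locally Lipschitz in time. Where $0<\theta<\pi$, the vector $u$ moves along the great circle towards the tangent, so $\dot\theta\le1-|\dot u|$ almost everywhere. On the set where $\theta\in\{0,\pi\}$, both $\dot u$ and $\dot\theta$ vanish almost everywhere. Integrating gives the claim.
\end{proof}

For a unit vector $\xi$, write $x^\parallel=\langle x,\xi\rangle$ and $x^\perp=x-x^\parallel\xi$.

\begin{proposition}\label{prop:margin}
Let $\eta=\frac13(800c^2)^{-1/(n-3)}$. With probability at least $1/2$, a uniformly random unit vector $\xi$ satisfies
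\begin{equation}\label{eq:margin}
|(p-q)^\perp|\ge\eta|p-q|\qquad\text{for all }p,q\in\Gamma^+ .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

The distance between strands does not enter $\eta$. The reason is that a chord carried by the flow of $F$ turns at rate at most one, however short it is.

\section{Formulation of the Control Law}\label{sec:law}
\noindent Fix $\xi$ satisfying \eqref{eq:margin}. Put $\kappa=\eta/10\le1/30$ and $M=2\cdot10^4/\kappa^2$. Define a ray and a family of cones by
\[
\mathcal R=\{\lambda\xi:\lambda\ge0\},\qquad \cone(\theta)=\{x:|x^\perp|\le\theta x^\parallel\}.
\]
The control law is
\begin{equation}\label{eq:law}
f(x)=F(x)+M\rho(x)\,\xi-M\varphi(x)\frac{x}{|x|},\qquad f(0)=0,
\end{equation}
where
\[
\rho(x)=\dist(x,\Gamma\cup\mathcal R),\qquad \varphi(x)=\max\{\kappa x^\parallel-|x^\perp|,0\}.
\]
The second term of \eqref{eq:law} is the drift. The third acts only in the \emph{return cone} $\cone(\kappa)$, where it pulls the state to the target. From now on, a \emph{solution} is a solution of $\dot x=f(x)$ for $t\ge0$, and solutions of $\dot y=F(y)$ are called \emph{$F$-orbits}.

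\begin{lemma}\label{lem:gain}
The field $f$ reproduces the data, and $\Lip f\le1+3M\le Cc^{4/(n-3)}$.
\end{lemma}
\begin{proof}
On $\Gamma$ we have $\rho=0$, and $\varphi=0$ by \eqref{eq:margin} with $q=0$. The function $\rho$ is $1$-Lipschitz. The function $\varphi$ is $(1+\kappa)$-Lipschitz and $0\le\varphi(x)\le\kappa|x|$. Hence $\varphi(x)x/|x|$ is $(1+3\kappa)$-Lipschitz.
\end{proof}

\subsection{Analysis away from the demonstrations}
Let $r_0$ and $R_0$ be the least and greatest norms of points of $\Gamma\setminus\{0\}$.

\begin{lemma}\label{lem:return}
(i) The cone $\cone(\kappa)$ is forward invariant, and solutions in it satisfy $|x(t)|\le Ce^{-t}|x(0)|$.

(ii) If a solution avoids both $\cone(\kappa)$ and the shell $r_0/2<|x|<2R_0$ during $[0,t)$, then $|x(t)|\le(8/\kappa)e^{-t}|x(0)|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:return}.
\end{proof}

\subsection{Analysis near the demonstrations}
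The drift is weak near $\Gamma$. A solution could therefore follow a demonstration, leave it, rejoin it at an earlier point, and repeat this for ever. To exclude this, call $a+(\cone(\kappa/2)\setminus\{0\})$ the \emph{wake} of the point $a$. The next lemma says that a solution in a wake must go on to the return cone. Put $\tau=1/10$.

\begin{lemma}\label{lem:wake}
If a solution lies at some time in the wake of a point $y_j(s)$ with $0\le s\le T_j+\tau$, then it enters $\cone(\kappa)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wake}.
\end{proof}

A solution that avoids all these wakes and the return cone receives only a finite total amount of drift. This gives the remaining case.

\begin{lemma}\label{lem:capture}
A solution that never enters $\cone(\kappa)$ converges to $0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:capture}.
\end{proof}

\begin{proposition}\label{prop:stable}
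There is $A<\infty$ such that every solution satisfies $|x(t)|\le Ae^{-t}|x(0)|$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:return}, such a bound holds for solutions starting in the open ball of radius $\kappa r_0/16$. By Lemmas~\ref{lem:return} and~\ref{lem:capture}, every solution enters this ball. By continuous dependence and compactness, those with $|x(0)|\le2R_0$ do so within a common time. Gr\"onwall's inequality covers that time interval, so the bound holds for them with a larger $A$. A solution starting further out obeys Lemma~\ref{lem:return}(ii) until it reaches $\cone(\kappa)$ or the ball of radius $2R_0$. The previous cases then apply.
\end{proof}

\begin{remark}
The proofs do not use the minimality of $L$. They apply to any Lipschitz model $F$ that reproduces the data, with $\Lip F$ in place of $L$. Thus \eqref{eq:law} stabilises an existing exact fit without retraining.
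\end{remark}

\section{Lower Bounds on the Gain}\label{sec:lower}
\noindent In this section $K=1$ and the target is $y^\star=(7,0,\dots,0)$. In the plane, an almost complete circle already has a large price.

\begin{proposition}\label{prop:two}
For $0<\varepsilon<1$, the demonstration $y(t)=e^{it}$, $0\le t\le2\pi-\varepsilon$, in $\R^2=\mathbb C$ has $L=1$ and $c\le1+2\pi$. Every reproducing field of gain $m<2/\varepsilon-1$ has an equilibrium in the unit disc.
\end{proposition}
\begin{proof}
The velocity is $iy$, which gives $L=1$. Every point of the unit circle is within $\varepsilon/2$ of the demonstration, so $|f(x)-ix|\le(m+1)\varepsilon/2<1$ there. Hence $f$ has winding number one on the circle and vanishes inside it.
\end{proof}

\begin{remark}
If the same curve is placed in $\R^4$, its price is bounded uniformly in $\varepsilon$ by Section~\ref{sec:law}. This cannot be deduced from a well-conditioned map to a straight latent curve. A homeomorphism $\psi$ that sends the curve into a line puts $\psi(y(\pi))$ between the images of the two ends. Therefore $\Lip\psi\cdot\Lip\psi^{-1}\ge2/\varepsilon$.
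\end{remark}

For odd $n$, identify $\R^{n-1}$ with $\mathbb C^{(n-1)/2}$ and parameterise a solid torus by
\[
E(\theta,w)=\big((3+w_1)\cos\theta,\ (3+w_1)\sin\theta,\ w_2,\dots,w_{n-1}\big),\qquad|w|\le2,
\]
where the $w_k$ are the real coordinates of $w$. We have
\begin{equation}\label{eq:torus}
|E(\theta,w)-E(\tilde\theta,\tilde w)|^2=|w-\tilde w|^2+(3+w_1)(3+\tilde w_1)|e^{i\theta}-e^{i\tilde\theta}|^2 .
\end{equation}
The first two derivatives of $E$, and $(DE)^{-1}$, are bounded by absolute constants. In three dimensions we use a curve that goes almost twice around this torus.

\begin{proposition}\label{prop:three}
For $0<\varepsilon<1$, the demonstration $y(t)=E(t,\varepsilon e^{it/2})$, $0\le t\le4\pi-\varepsilon$, in $\R^3$ has $L\le C$ and $c\le C$. Every reproducing field of gain $m\le C^{-1}\log(1/\varepsilon)-1$ has a nonconstant periodic orbit.
\end{proposition}
\begin{proof}
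See Appendix~\ref{app:three}.
\end{proof}

In higher dimensions we use a demonstration that nearly fills a region.

\begin{proposition}\label{prop:high}
For $n\ge4$ and $0<\delta\le1/10$, there is a smooth demonstration in $\R^n$ with $L\le C$ and $c\le(C/\delta)^n$ that has the following property. Every reproducing field of gain $m\le(C\delta)^{-1}-1$ has an equilibrium other than $y^\star$ or a nonconstant periodic orbit.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound and the convergence estimate follow from Lemma~\ref{lem:gain} and Proposition~\ref{prop:stable} after undoing the time scaling. For the lower bound in \eqref{eq:main}, apply Proposition~\ref{prop:high} with $\delta=Cc^{-1/n}$. If $c^{1/n}$ is below an absolute constant, use $P\ge1$ instead. For $n=2,3$, let $\varepsilon\to0$ in Propositions~\ref{prop:two} and~\ref{prop:three}.
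\end{proof}

\begin{remark}
Each example satisfies the assumption of \cite{gupta} that the demonstration is a trajectory of a stable DS with linear latent dynamics. Indeed, for $n\ge2$ any two smooth parameterised arcs in $\R^n\setminus\{y^\star\}$ are isotopic. By isotopy extension, a compactly supported diffeomorphism fixing $y^\star$ carries a trajectory segment of $\dot x=y^\star-x$ onto the demonstration. So each example has a finite price. What the propositions show is that all such systems are stiff.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
\noindent For exact reproduction by a time-invariant first-order law, the extra gain needed for global stability is bounded in terms of the complexity $c$ in every dimension $n\ge4$. It is unbounded in dimensions two and three. For $n\ge4$, it is a constant factor in the worst case exactly when $n=\Omega(\log c)$.

We have not determined the exact exponent: the two exponents in \eqref{eq:main} differ by a factor that tends to four as $n$ grows. The absolute constants are large, and the law has not been tested on a robot. We also give no bound on the transient constant $A$, and the law does not attract nearby states to the demonstration. Combining a bound on the gain with such guarantees is a natural next problem.

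\appendices
\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}
Put $S_j=T_j+K\ge1$, so that $\sum_jS_j=c$. Take as base points the origin and the points $y_j(k\eta)$ with $k$ an integer and $0\le k\eta\le S_j+\eta$. There are at most $1+c/\eta+2K\le4c/\eta$ of them.

Fix a base point $p$. The set $y_j([0,S_j+1])\setminus\{p\}$ is traced during at most two intervals on which $y_j\ne p$, of total length at most $S_j+1$. Indeed, if $y_j$ visits $p$ twice, then it is periodic and one period suffices. By Lemma~\ref{lem:radial}, the directions from $p$ to this set have an $\eta$-net of size at most
\[
(S_j+1+2\pi)/\eta+2\le11S_j/\eta .
\]
Let $\mathcal N$ be the union of these nets over $p$ and $j$. It contains at most $44c^2/\eta^2$ unit vectors.

Consider a nonzero chord $w=y_j(t)-y_k(s)$ of $\Gamma^+$. Advance both ends along $F$, for a time at most $\eta$, until the second is a base point. Since $|\dot w|\le|w|$, the direction of $w$ moves by at most $\eta$. Chords through the origin need no such shift. So every chord direction is within $2\eta$ of $\pm\mathcal N$, and \eqref{eq:margin} holds if $|u^\perp|\ge3\eta$ for all $u\in\mathcal N$.

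For a fixed unit vector $u$ and $r\le1$, the set of $\xi$ with $|u^\perp|<r$ consists of two spherical caps of base radius $r$. Each has area at most that of a hemisphere of radius $r$, so the set has probability at most $r^{n-1}$. The probability of failure is therefore at most
\[
44c^2\eta^{-2}(3\eta)^{n-1}=396c^2(3\eta)^{n-3}<1/2 .
\]

\section{Proof of Lemma~\ref{lem:return}}\label{app:return}
(i) Let $x\in\cone(\kappa)\setminus\{0\}$. A point $b\in\Gamma$ with $|x-b|<\kappa x^\parallel$ would satisfy $|b^\perp|<2\kappa x^\parallel$ and $|b|>(1-\kappa)x^\parallel$, contrary to \eqref{eq:margin}. Hence $\rho(x)=|x^\perp|$.

Put $q=|x^\perp|/x^\parallel$. The radial term of \eqref{eq:law} does not change $q$, and $|F(x)|\le|x|$. Thus
\[
\dot q\le2-Mq^2
\]
wherever $0<q\le\kappa$. For $q\ge\kappa/10$ we have $Mq^2\ge200$, so $1/q$ increases at rate at least $M/2$. The cone is therefore invariant, and $q\le\kappa/10$ from time $20/(M\kappa)<1$ onwards.

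Before that time, $\dot x^\parallel\le(2+M\kappa)x^\parallel$, so $x^\parallel$ grows by at most an absolute factor. Afterwards $\varphi(x)\ge0.9\kappa x^\parallel$, and
\[
\dot x^\parallel\le(2+0.1M\kappa-0.8M\kappa)x^\parallel\le-x^\parallel .
\]
Since $x^\parallel\le|x|\le2x^\parallel$ in the cone, (i) follows.

(ii) Outside $\cone(\kappa)$ we have
\begin{equation}\label{eq:outside}
\dot x=F(x)+M\rho(x)\xi,\qquad\dist(x,\mathcal R)\ge\kappa|x|/2 .
\end{equation}
The function $V=|x^\perp|-\kappa x^\parallel/2$ satisfies $\kappa|x|/4\le V\le2|x|$ there. Outside the shell, $\dist(x,\Gamma)\ge|x|/2$, so $\rho\ge\kappa|x|/2$. Hence, almost everywhere,
\[
\dot V\le2|x|-M\kappa^2|x|/4\le-V,
\]
which gives (ii).

\section{Proof of Lemma~\ref{lem:wake}}\label{app:wake}
Suppose that the solution never enters $\cone(\kappa)$, so that \eqref{eq:outside} always holds. We show that it passes from wake to wake at ever greater distances.

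\emph{Step 1: the drift is strong in a wake.} Let $a\in\Gamma^+$ and $x\notin\cone(\kappa)$, with $w=x-a\in\cone(\kappa/2)\setminus\{0\}$. Put $\epsilon=\dist(a,\Gamma)\le|a|$. We claim that
\begin{equation}\label{eq:clear}
\rho(x)\ge\kappa w^\parallel/2,\qquad\rho(x)\ge\kappa\epsilon/8 .
\end{equation}
A point $b\in\Gamma$ with $|x-b|<\kappa w^\parallel/2$ would satisfy $|(b-a)^\perp|<\kappa w^\parallel$ and $|b-a|>(1-\kappa/2)w^\parallel$, contrary to \eqref{eq:margin}. For the ray, \eqref{eq:margin} gives
\begin{equation}\label{eq:ray}
\dist(x,\mathcal R)\ge|x^\perp|\ge10\kappa|a|-\kappa w^\parallel/2 .
\end{equation}
If $w^\parallel\le2|a|$, this exceeds $\kappa w^\parallel/2$. Otherwise $x^\parallel>w^\parallel/2$, and $|x^\perp|>\kappa x^\parallel$ gives the same bound. This proves the first inequality in \eqref{eq:clear}.

The second follows from the first if $w^\parallel\ge\epsilon/4$. If $w^\parallel<\epsilon/4$, then $\dist(x,\Gamma)\ge\epsilon-|w|\ge\epsilon/2$, and the right side of \eqref{eq:ray} is at least $9\kappa\epsilon$.

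\emph{Step 2: a moving wake is invariant.} Let $a$ move along the $F$-orbit from $y_j(s)$ to $y_j(T_j+K)$. Then $\dot w=g+M\rho\xi$, where $g=F(x)-F(a)$. In the wake, \eqref{eq:clear} gives
\[
|g|\le|w|\le2w^\parallel\le4\rho/\kappa=\kappa M\rho/5000 .
\]
So $\dot w\in\cone(\kappa/100)$ and $\dot w^\parallel\ge M\rho/2$. The velocity points strictly into $\cone(\kappa/2)$, so $w$ remains there, and
\begin{equation}\label{eq:growth}
\dot w^\parallel\ge M\kappa w^\parallel/4,\qquad\dot w^\parallel\ge M\kappa\epsilon/16 .
\end{equation}
Once time $\tau$ has elapsed, $w^\parallel$ is more than $100$ times its initial value. From then on,
\begin{equation}\label{eq:narrow}
|w^\perp|\le(\kappa/200+\kappa/100)w^\parallel\le\kappa w^\parallel/50 .
\end{equation}

\emph{Step 3: the apex comes relatively close to $\Gamma$.} Shift time so that $a(u)=y_j(T_j+u)$. Step~2 applies for $\tau\le u\le K$, and \eqref{eq:narrow} holds for $u\ge2\tau$. Put $\zeta(u)=\kappa w^\parallel(u)/10$. We claim that
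\begin{equation}\label{eq:transfer}
\epsilon(u)\le\zeta(u)\qquad\text{for some }u\in[2\tau,K].
\end{equation}
By \eqref{eq:growth}, $\zeta$ is increasing and $\dot\zeta\ge125\epsilon$. Hence
\begin{equation}\label{eq:window}
\min_{[u-\tau,u]}\epsilon\le\zeta(u)/10\qquad(2\tau\le u\le K).
\end{equation}

Suppose that \eqref{eq:transfer} fails. Put $u_i=2i\tau$ for $1\le i\le K+1$, and note that $u_{K+1}+2\tau\le K$. Choose a time in $[u_i-\tau,u_i]$ as in \eqref{eq:window}, and follow the $F$-orbit of a point of $\Gamma$ nearest to $a$ at that time. Until time $u_i$, this orbit stays within $e^\tau\zeta(u_i)/10\le\zeta(u_i)/9$ of $a$. Since $\epsilon(u_i)>\zeta(u_i)$, it has left $\Gamma$ by then. So it passes through a final point $y_k(T_k)$ at some time $s_i\in[u_i-\tau,u_i]$.

There are only $K$ final points, so two indices $i<l$ give the same one. Then $|a(s_i)-a(s_l)|\le2\zeta(u_l)/9$. Apply \eqref{eq:window} at $u=s_i+2\tau\le u_l$. It gives $\beta\in[\tau,2\tau]$ with $\epsilon(s_i+\beta)\le\zeta(u_l)/10$. Flowing both points for time $\beta$, we obtain
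\[
\epsilon(s_l+\beta)\le\Big(\frac1{10}+\frac29e^{2\tau}\Big)\zeta(u_l)<\zeta(u_l)\le\zeta(s_l+\beta),
\]
because $u_l\le s_l+\beta\le K$. This contradiction proves \eqref{eq:transfer}.

\emph{Step 4: changing the apex.} At a time given by \eqref{eq:transfer}, let $b\in\Gamma$ be nearest to $a$, and put $\tilde w=x-b$. By \eqref{eq:narrow},
\[
\tilde w^\parallel\ge(1-\kappa/10)w^\parallel,\qquad|\tilde w^\perp|\le(1/50+1/10)\kappa w^\parallel\le\kappa\tilde w^\parallel/2 .
\]
So $x$ is in the wake of $b$, and $b\ne0$ because $x\notin\cone(\kappa)$. The hypothesis of the lemma holds again, and the height $w^\parallel$ above the apex is at least $50$ times what it was at the start of Step~2.

Repeating the argument makes $w^\parallel$ arbitrarily large, with apexes of norm at most $R_0$. Since $|x^\perp|\le\kappa w^\parallel/2+R_0$ and $x^\parallel\ge w^\parallel-R_0$, this forces $x\in\cone(\kappa)$, a contradiction.

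\section{Proof of Lemma~\ref{lem:capture}}\label{app:capture}
Write $\rho(t)$ for $\rho(x(t))$, and put $\sigma=\kappa/20<\tau$. Fix $t_0\ge0$, and set
\[
r=\rho(t_0),\qquad I=M\int_{t_0}^{t_0+\sigma}\rho(t)\,dt .
\]
We first show that $I\le20r/\kappa$.

Let $b$ be a point of $\Gamma\cup\mathcal R$ nearest to $x(t_0)$. If $b\in\Gamma$, let $a(t)$ be the $F$-orbit with $a(t_0)=b$, and put $\lambda=0$. Otherwise $b=\lambda\xi$ with $\lambda=x^\parallel(t_0)<r/\kappa$, and we put $a\equiv0$. In both cases, $w=x-a$ satisfies $|w(t_0)-\lambda\xi|=r$.

By Gr\"onwall's inequality, $|w|\le2(r+\lambda+I)$ on $[t_0,t_0+\sigma]$. Hence
\[
|w(t_0+\sigma)-(\lambda+I)\xi|\le r+2\sigma(r+\lambda+I)\le2r+\kappa I/10 .
\]
If $I>20r/\kappa$, the right side is less than $\kappa I/5$, so $w(t_0+\sigma)\in\cone(\kappa/2)\setminus\{0\}$. If $a\equiv0$, the solution is then in $\cone(\kappa)$. Otherwise it enters $\cone(\kappa)$ by Lemma~\ref{lem:wake}. Both are excluded, so $I\le20r/\kappa$. Equivalently,
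\[
\int_{t_0}^{t_0+\sigma}\rho(t)\,dt\le\frac{\sigma}{50}\,\rho(t_0)\qquad\text{for every }t_0\ge0 .
\]
Integrating over $t_0\in[0,S]$ gives $\int_\sigma^S\rho\le\frac1{50}\int_0^S\rho$. Therefore $\int_0^\infty\rho<\infty$.

By \eqref{eq:outside}, $|x|\le R_0+2\rho/\kappa$, and $|\dot x|\le|x|+M\rho$. So $\log(1+\rho(t))$ is both Lipschitz and integrable, and it tends to zero. The solution is thus bounded. Its $\omega$-limit set is a nonempty invariant subset of $\Gamma\cup\mathcal R$. This set avoids the interior of $\cone(\kappa)$, so it lies in $\Gamma$.

A solution starting on the $j$th demonstration follows it to $y_j(T_j)$, where its velocity is $\dot y_j(T_j)\ne0$. It then leaves $\Gamma$, because every $p\in\Gamma$ near $y_j(T_j)$ satisfies $\langle p-y_j(T_j),\dot y_j(T_j)\rangle\le0$. Hence the $\omega$-limit set is $\{0\}$.

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}
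In the coordinates $E$, the demonstration solves $\dot\theta=1$, $\dot w=iw/2$, and it is shorter than the period $4\pi$. So it is injective, and $L,c\le C$ by \eqref{eq:torus}.

Let $f$ reproduce it with gain $m$. In coordinates, $f$ is $C(m+1)$-Lipschitz. Assume that $\varepsilon\le e^{-C_1(m+1)}$, with $C_1$ a large absolute constant. The demonstration meets every value of $\theta$, so $\dot\theta\in[1/2,3/2]$ in a tube $|w|\le1/(C(m+1))$. In this tube, orbits are graphs solving $dw/d\theta=G(\theta,w)$, where $G$ is $C(m+1)$-Lipschitz.

Let $\Pi_\theta$ be the solution map from $0$ to $\theta\in[0,2\pi]$, and let $\Pi=\Pi_{2\pi}$. By Gr\"onwall's inequality there is $B=e^{C(m+1)}$, with $C$ independent of $C_1$, for which the following hold. The maps $\Pi_\theta$ are defined, injective and $B$-Lipschitz on the disc $D=\{|w|\le4B\varepsilon\}$, and
\begin{equation}\label{eq:swap}
\Pi_\theta(\varepsilon)=\varepsilon e^{i\theta/2},\qquad|\Pi_\theta(-\varepsilon)+\varepsilon e^{i\theta/2}|\le B\varepsilon^2 .
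\end{equation}
The error in \eqref{eq:swap} comes from the last interval of length $\varepsilon$, on which $-\varepsilon e^{i\theta/2}$ solves the equation up to $C(m+1)\varepsilon$. Below, $\approx$ denotes equality up to $CB^2\varepsilon$, which is as small as we wish when $C_1$ is large.

Suppose that $\Pi$ has no fixed point in $D$. Then $\Pi(w)-w$ has a continuous argument $\Theta(w)$ on $D$. By \eqref{eq:swap} and the Lipschitz bound, there is an integer $k$ with
\begin{equation}\label{eq:odd}
\Theta(-\varepsilon)-\Theta(\varepsilon)\approx(2k+1)\pi,\qquad\Theta(\Pi(-\varepsilon))\approx\Theta(\varepsilon).
\end{equation}
Let $\alpha:[0,1]\to D$ be the segment from $\varepsilon$ to $-\varepsilon$. Its image under $\Pi$ also lies in $D$. By injectivity of $\Pi_\theta$, the function
\[
H(s,\theta)=\Pi_\theta(\Pi(\alpha(s)))-\Pi_\theta(\alpha(s))
\]
does not vanish on $[0,1]\times[0,2\pi]$. By \eqref{eq:swap}, its argument increases by $\approx\pi$ along each of the sides $s=0$ and $s=1$. The increments along $\theta=0$ and $\theta=2\pi$ therefore nearly agree:
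\[
\Theta(-\varepsilon)-\Theta(\varepsilon)\approx\Theta(\Pi(-\varepsilon))-\Theta(-\varepsilon).
\]
With \eqref{eq:odd}, this gives $2(2k+1)\pi\approx0$, a contradiction. So $\Pi$ has a fixed point, which lies on a nonconstant periodic orbit of $f$.

\section{Proof of Proposition~\ref{prop:high}}\label{app:high}
Put $k=n-1$, $h=\delta/\sqrt k$ and $U=\{u\in\R^k:|u|\le2,\ u_1\ge\delta\}$.

\emph{Step 1: a dense curve in a half-ball.} We construct an injective, smooth, unit-speed curve $\gamma:[0,\ell]\to U$ with three properties:
\begin{enumerate}
\item it passes within $7\delta$ of every $u$ with $|u|\le1$ and $u_1\ge0$;
\item $|\gamma'(s)-\gamma'(\tilde s)|\le(C/h)|\gamma(s)-\gamma(\tilde s)|$;
\item $1\le\ell\le h(C/\delta)^k$.
\end{enumerate}
Start with the longest path of the lattice $h\mathbb Z^k$ that runs along the first axis inside $U$. For $j=2,\dots,k$ in turn, modify the edges parallel to axis $j-1$ as follows. If coordinate $j-1$ ranges over $[4ih,(4i+1)h]$ on an edge, with $i\in\mathbb Z$, replace the edge by a hairpin. The hairpin goes out in the positive direction of axis $j$, across, and back. If the range is $[(4i+2)h,(4i+3)h]$, use the negative direction. Make each hairpin as long as $U$ permits.

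The replaced edges are disjoint, and the previous path lies in the span of the first $j-1$ axes. So the path stays self-avoiding.

Given $u$ as in property~1, choose successively at each stage $j$ an edge parallel to axis $j$, on the hairpin erected over the previous choice. Take its $j$th coordinate within $5h$ of $u_j$ (within $\delta+5h$ if $j=1$). For $j<k$, take its type to match the sign of $u_{j+1}$. This is possible because any four consecutive edges contain both types, and all points involved have norm at most $1+7\delta<2$. The last edge is within $\delta+5h\sqrt k=6\delta$ of $u$.

Round all corners by the same smooth pattern at scale $h/10$. Property~2 holds because disjoint lattice edges are at least $h$ apart. For property~3, the cubes of side $h$ centred at the vertices lie in a ball of radius $3$. Its volume is at most $(C/\sqrt k)^k$, so there are at most $(C/\delta)^k$ vertices.

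\emph{Step 2: a periodic motion.} If $n$ is even, identify $\R^n$ with $\mathbb C^{n/2}$, and $\R^k$ with the vectors whose first complex coordinate is real. Put
\[
\Psi(t,u)=e^{it}u,\qquad F_0(x)=ix .
\]
If $n$ is odd, put $\Psi(t,u)=E(2t,e^{it}u)$, and let $F_0$ be the field $\dot\theta=2$, $\dot w=iw$ on the solid torus. In both cases $\partial_t\Psi=F_0\circ\Psi$ and $\Lip F_0\le C$, and the first two derivatives of $\Psi$ are bounded by $C$. Moreover, for $u,\tilde u\in U$,
\begin{equation}\label{eq:sep}
|e^{it}-e^{is}|+|u-\tilde u|\le C\Delta/\delta,\qquad\text{where }\Delta=|\Psi(t,u)-\Psi(s,\tilde u)| .
\end{equation}
For even $n$, the first coordinate gives $\delta|e^{it}-e^{is}|\le\Delta$, and $|u-\tilde u|\le\Delta+2|e^{it}-e^{is}|$. For odd $n$, \eqref{eq:torus} gives $|e^{it}\mp e^{is}|+|u\mp\tilde u|\le C\Delta$ for one choice of sign. The minus sign gives \eqref{eq:sep}. The plus sign forces $C\Delta\ge2\delta$, and then \eqref{eq:sep} holds because its left side is at most $6$.

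\emph{Step 3: the demonstration.} Put $\nu=h\delta$ and
\[
y(t)=\Psi(t,\gamma(\nu t)),\qquad0\le t\le T=\ell/\nu\le(C/\delta)^n .
\]
By \eqref{eq:sep}, this curve is injective and has nonzero velocity. We have
\[
\dot y=F_0(y)+\nu\,\partial_u\Psi\,\gamma' .
\]
The last term has norm at most $C\delta$. By property~2 and \eqref{eq:sep}, it is a Lipschitz function of $y$ with constant at most $\nu(C/h)(C/\delta)\le C$. Speeds are at most $C$, and the target is at distance at least $2$. Hence $L\le C$ and $c\le(C/\delta)^n$.

\emph{Step 4: the obstruction.} Let $Z$ be the closed unit ball if $n$ is even, and the solid torus $|w|\le1$ if $n$ is odd. Every point of $Z$ has the form $\Psi(t,u)$ with $|u|\le1$ and $u_1\ge0$. During one period of $\Psi$, the point $\gamma(\nu t)$ moves by at most $2\pi\nu$. So, by property~1, the demonstration passes within $C\delta$ of every point of $Z$. A reproducing field $f$ of gain $m$ therefore satisfies
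\[
|f-F_0|\le C(m+1)\delta\qquad\text{on }Z .
\]

Suppose that $(m+1)\delta$ is below a sufficiently small absolute constant. If $n$ is even, $f$ has degree one on the unit sphere, so it vanishes in $Z$. If $n$ is odd, orbits starting at $\theta=0$ with $|w|\le1/2$ stay in $Z$ until $\theta=2\pi$. Their return map satisfies $|\Pi(w)+w|\le1/4$, since the return map of $F_0$ is $w\mapsto-w$. By Brouwer's fixed point theorem, $w\mapsto(w+\Pi(w))/2$ has a fixed point in $|w|\le1/2$. This point is fixed by $\Pi$, so it lies on a nonconstant periodic orbit of $f$.

\end{document}
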